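# The Cost of Topological Mismatch in Thin Shell Matching of Implicit Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level set model of Iglesias, Rumpf and Scherzer matches two surfaces by minimizing an elastic energy plus $1/\nu$ times the mismatch of their distance functions. The order of the optimal energy as $\nu\to0$ is determined for every pair of smooth closed connected surfaces in a convex domain of $\mathbb R^3$. The setting is that of identity boundary values, a fixed narrow band, a volume density $|A|^p+|\operatorname{Cof}A|^q+(\det A)^{-s}$ with $3<q\le p$ and $s>2q/(q-3)$, and shell terms of at most the same growth. Four regimes occur. For diffeomorphic surfaces the energy is bounded if they are knotted in the same way, and of order $\nu^{-(1-1/p)}$ otherwise. If a sphere is matched to a surface of positive genus and $p<2q$, all deformations of optimal order collapse the narrow band, although their mismatch tends to zero. The lower bounds hold for arbitrary nonnegative shell terms.

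## 1. Introduction

We study the price of matching two surfaces of different topology in the variational model of Iglesias, Rumpf and Scherzer [12]. In this model a deformation $\phi$ of a domain $\Omega$ is charged a membrane energy, a bending energy and a hyperelastic volume energy. A penalty with weight $1/\nu$ asks that $\mathbf d_2\circ\phi=\mathbf d_1$ in a band around $\mathcal M_1$, where $\mathbf d_i$ is the signed distance to the surface $\mathcal M_i$.

The proofs of [12, Theorem 4.2 and Proposition 4.4] rest on a bound for the optimal energy that is uniform in $\nu$. This bound is asserted whenever $\mathcal M_1$ and $\mathcal M_2$ are diffeomorphic. However, deformations of finite energy with identity boundary values are homeomorphisms of $\Omega$, and none of them takes an unknotted torus to a knotted one. We ask which bound holds instead, and what happens if even the genera $g_1,g_2$ differ.

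The answer depends on one relation. Write $\mathcal M_1\preceq\mathcal M_2$ if an orientation-preserving diffeomorphism of $\mathbb R^3$ carries $\mathcal M_1$ minus a disc into $\mathcal M_2$, respecting the outer sides. Let $\Omega\subset\mathbb R^3$ be convex, let the surfaces be smooth, closed and connected, and let the exponents of the volume energy satisfy $3<q\le p$ and $s>2q/(q-3)$. With identity boundary values and the growth condition (3.4) on the shell terms, we prove that the infimum of the energy lies between two constant multiples of $\nu^{-\gamma}$, where

$$
\gamma=\begin{cases}
0 & \text{if } \mathcal M_1\preceq\mathcal M_2 \text{ and } g_1=g_2,\\[1mm]
\max\Big\{1-\dfrac2p,\ \Big(1-\dfrac1q\Big)\dfrac{2s}{2s+1}\Big\} & \text{if } 0=g_1<g_2,\\[3mm]
\max\Big\{1-\dfrac2p,\ 1-\dfrac1q\Big\} & \text{if } \mathcal M_1\preceq\mathcal M_2 \text{ and } 1\le g_1<g_2,\\[3mm]
1-\dfrac1p & \text{if } \mathcal M_1\not\preceq\mathcal M_2 .
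\end{cases}
\tag{1.1}
$$

These cases cover all pairs, and the first occurs exactly when the surfaces are ambient isotopic. For $q<p<2q$ the four exponents are distinct. For the values $p=q=4$, $s=9$ proposed in [12], knotting a torus costs $\nu^{-3/4}$, while matching a sphere to a torus costs $\nu^{-27/38}$.

In the last regime the mismatch can be confined to thin strips along curves. In the third, one small disc is enough, and it is stretched to unit size. A sphere has the further option of shrinking onto a small patch of the target, which reduces the area that this disc must cover. For $p<2q$ we show that a collapse of this kind is forced. A small value of the mismatch therefore does not certify a meaningful correspondence.

The explicit shell density of [12] grows exponentially for negative determinants and violates (3.4). Our lower bounds apply to it unchanged. We prove matching upper bounds for it only for an explicit family of pairs, which includes both examples above. For $q>p$ we obtain the law for surfaces of equal genus, provided $q\le 2s+2$. We do not address whether the infima are attained.

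**Related work.** The closest work besides [12] is that of Iglesias [11], who introduces a symmetric version of the model and studies the limit of vanishing band width. The surfaces there are again assumed to be diffeomorphic, and no growth rates are considered. We also give the scaling law for symmetric energies at fixed band width. Differences in topology are a known difficulty in registration, and [4] proposes an algorithm to detect them. We know of no earlier rate for their elastic cost.

Topology is known to bound energies from below in other settings, among them divergence-free fields [7], approximation of Sobolev maps from a different homotopy class [5], and elastic sheets with defects [13].

Several of our tools are borrowed. Restricting a map to a generic translate of a skeleton goes back to Federer and Fleming [6] and, for Sobolev maps, to White [19]. Linking numbers of generic curves were applied to Sobolev homeomorphisms by Hencl and Malý [9]; see also [3]. The surgery arguments of Section 2 are standard in the topology of 3-manifolds and rely on a theorem of Waldhausen [18].

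**Outline.** Section 2 shows that the relation $\preceq$ can be detected on two graphs. Section 3 recalls the energy, and Section 4 constructs the deformations that give the upper bounds. Section 5 contains the lower bounds, the scaling law and the collapse. It ends with symmetric energies and the exponential density.

**Some useful notation.**

- A *surface* is a smooth closed connected surface in $\mathbb R^3$, cooriented by its outer normal. A *graph* is a finite union of compact smooth arcs.
- $\Omega\subset\mathbb R^3$ is open, bounded and convex, and contains the surfaces $\mathcal M_1,\mathcal M_2$. The signed distance $\mathbf d_i$ is negative inside $\mathcal M_i$. We put $\mathbf n_i=\nabla\mathbf d_i$ and $\mathrm P_i=\mathbb 1-\mathbf n_i\otimes\mathbf n_i$.
- We fix $0<\sigma<\sigma'<\sigma_1$, with $\sigma_1$ smaller than the distance from $\mathcal M_i$ to $\partial\Omega$ and to the singular set of $\mathbf d_i$, for $i=1,2$. We put $\ell=\sigma/10$.
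- $N_i(r)=\{|\mathbf d_i|\le r\}$. We identify $N_i(\sigma_1)$ with $\mathcal M_i\times[-\sigma_1,\sigma_1]$ through $(x,t)\mapsto x+t\mathbf n_i(x)$. For a subset or cycle $X$ in $\mathcal M_i$ we write $X^t=X\times\{t\}$.
- $\Gamma_i$ is the 1-skeleton of a fixed smooth triangulation of $\mathcal M_i$.
- Positive constants $c,C$ may change from line to line. They never depend on $\nu$, on $\phi$, or on the parameters $r,\lambda$ of Section 4. We write $a\simeq b$ for $cb\le a\le Cb$.

## 2. Topology and matching of level set surfaces

We use the isotopy extension theorem, the uniqueness of tubular neighbourhoods [10], and the following classical results.

- **(T1)** Two orientation-preserving embeddings of a closed $n$-ball in a connected oriented $n$-manifold without boundary differ by a compactly supported diffeomorphism isotopic to the identity [10, Chapter 8].
- **(T2)** Every homeomorphism of $\mathbb R^3$ is a uniform limit of diffeomorphisms [16, 17].
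- **(T3)** A smooth sphere in $\mathbb S^3$ bounds a ball on each side. A closed two-sided 2-manifold without compressing discs in a 3-manifold has $\pi_1$-injective components. These are Alexander's theorem and the loop theorem; see [8, 16].
- **(T4)** Let $\mathcal M$ have positive genus. A closed connected orientable $\pi_1$-injective surface of positive genus in $\mathcal M\times(a,b)$ is isotopic to a level $\mathcal M\times\{t\}$ [18, Proposition 3.1].

### 2.1. Complete and partial matching

Two surfaces are *equivalent* if an orientation-preserving diffeomorphism of $\mathbb R^3$ maps one onto the other. By (T1) this is the same as being ambient isotopic. Each offset $\mathcal M_i^t$ with $|t|\le\sigma_1$ is equivalent to $\mathcal M_i$.

Let $\mathcal M$ be a surface, and let $\Sigma$ be $\mathcal M$ with the interior of a closed disc removed. Let $S\subset\mathbb R^3$ be a closed cooriented 2-manifold, possibly disconnected. We write $\mathcal M\preceq S$ if an orientation-preserving diffeomorphism of $\mathbb R^3$ maps $\Sigma$ into $S$ and respects the coorientations.

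By (T1) and isotopy extension, the choice of the disc does not matter. Clearly $\mathcal M_1\preceq\mathcal M_2$ implies $g_1\le g_2$. Applying (T1) to thickened discs shows that any closed disc in $\mathcal M_1$ can be carried in this way onto any closed disc in $\mathcal M_2$. In particular, $g_1=0$ implies $\mathcal M_1\preceq\mathcal M_2$.

**Lemma 2.1.** If $\mathcal M_1\preceq\mathcal M_2$ and $g_1=g_2$, then $\mathcal M_1$ and $\mathcal M_2$ are equivalent.

*Proof.* We may assume that both surfaces contain $\Sigma$, with the same coorientation. Comparing Euler characteristics shows that the rest of $\mathcal M_2$ is a disc. Let $H$ be a thin product neighbourhood of a slightly smaller copy $\Sigma'$ of $\Sigma$, so that $H\cap\mathcal M_i=\Sigma'$. Then the two discs $\overline{\mathcal M_i\setminus H}$ are properly embedded in $X=\mathbb S^3\setminus\operatorname{int}H$ and have the same boundary.

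Since $H$ is connected, (T3) shows that every sphere in $X$ bounds a ball in $X$. Hence the two discs are isotopic relative to their boundary. Indeed, innermost circles of intersection are removed by pushing across such balls, and when none is left the two discs bound a ball.

Isotopy extension gives a diffeomorphism of $\mathbb S^3$ that maps $\mathcal M_1$ onto $\mathcal M_2$ and respects orientation and coorientation. It therefore maps the exterior of $\mathcal M_1$ onto that of $\mathcal M_2$. The latter is connected, so an isotopy supported in it brings the image of $\infty$ back to $\infty$. ∎

### 2.2. Surfaces separating two copies of a skeleton

**Lemma 2.2.** Let $i\in\{1,2\}$ and $-\sigma<a<b<\sigma$. Suppose that an orientation-preserving homeomorphism $\psi$ of $\mathbb R^3$ maps $\Gamma_i^a$ to the inside and $\Gamma_i^b$ to the outside of a surface $\mathcal M$. Then $\mathcal M_i\preceq\mathcal M$.

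*Proof.* We may assume that $g_i\ge1$ and, by (T2), that $\psi$ is a diffeomorphism. Put $S=\psi^{-1}(\mathcal M)$. After a small change of $a$ and $b$, it is transverse to $\mathcal M_i^a$ and $\mathcal M_i^b$. Fix $x_0\in\Gamma_i$. The segment $L=\{x_0\}\times[a,b]$ has intersection number $+1$ with $S$.

Every circle in $S\cap(\mathcal M_i^a\cup\mathcal M_i^b)$ lies in an open triangle and bounds a disc there. Surgery along innermost discs removes all these circles. We then perform surgery along compressing discs in $U=\mathcal M_i\times(a,b)$ for as long as there are any. This terminates, because each step decreases the sum of the squared genera of the components. Call the resulting cooriented 2-manifold $S'$.

All surgeries take place in balls that avoid the endpoints of $L$. Thus $L$ has intersection number $+1$ with $S'$ as well. Components outside $U$ miss $L$, and spheres in $U$ contribute zero because $\pi_2(U)=0$. Hence some component of positive genus in $U$ contributes a positive number. By (T3) and (T4) it is isotopic in $U$ to an offset of $\mathcal M_i$ with its outer coorientation. This proves $\mathcal M_i\preceq S'$.

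It remains to see that the relation survives when a surgery is undone. Apart from two discs, the 2-manifold after a surgery is contained in the one before. An embedded copy of the punctured $\mathcal M_i$ omits a nonempty open subset of every component. An isotopy of the 2-manifold moves the two discs into these subsets. Its inverse, extended to $\mathbb R^3$, moves the copy off the discs. By induction $\mathcal M_i\preceq S$, and so $\mathcal M_i\preceq\mathcal M$. ∎

## 3. Energy functional

### 3.1. Mismatch penalty and volume energy

As in [12], we assume throughout that

$$p>3,\qquad q>3,\qquad s>\frac{2q}{q-3}.\tag{3.1}$$

Let $\eta_\sigma$ be a smooth function that is positive on $(-\sigma,\sigma)$ and zero elsewhere. With fixed weights $\alpha_p,\beta_q,\gamma_s>0$ put

$$
\begin{aligned}
E_{\rm match}[\phi]&=\frac1\nu\int_\Omega\eta_\sigma(\mathbf d_1)\,|\mathbf d_2\circ\phi-\mathbf d_1|^2\,dx,\\
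E_{\rm vol}[\phi]&=\int_\Omega\alpha_p|D\phi|^p+\beta_q|\operatorname{Cof}D\phi|^q+\gamma_s(\det D\phi)^{-s}\,dx,
\end{aligned}
$$

and $F_\nu=E_{\rm match}+E_{\rm vol}$.

A deformation $\phi\in\mathrm{id}+W^{1,p}_0(\Omega;\mathbb R^3)$ is *admissible* if $\det D\phi>0$ a.e. and $E_{\rm vol}[\phi]<\infty$. Infima are taken over admissible deformations. By Hölder's inequality, $|(D\phi)^{-1}|^\theta\det D\phi$ is integrable for $\theta=q(1+s)/(q+s)>3$. Under this condition Ball's theorem [2, Theorem 2] states that $\phi$ is a homeomorphism of $\overline\Omega$. We extend it by the identity to $\mathbb R^3$.

The area formula holds for continuous $W^{1,p}$ maps when $p$ exceeds the dimension of the domain [15]. It gives

$$|\phi(B)|=\int_B\det D\phi\,dx,\qquad \mathcal H^2\big(\phi(B\cap\mathcal M_1^t)\big)\le\int_{B\cap\mathcal M_1^t}|\operatorname{Cof}D\phi|\,d\mathcal H^2\tag{3.2}$$

for Borel sets $B\subset\Omega$ and a.e. $t\in(-\sigma,\sigma)$.

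### 3.2. Shell energies and total energy

Let $\mathcal C$ be a continuous map from symmetric to symmetric positive definite matrices, the curvature classification of [12]. Put $C_i=\mathcal C(D^2\mathbf d_i+\mathbf n_i\otimes\mathbf n_i)$. With all quantities of index $2$ evaluated at $\phi(x)$, define

$$
A_{\rm mem}=\mathrm P_2D\phi\,\mathrm P_1+\mathbf n_2\otimes\mathbf n_1,\qquad
A_{\rm bend}=\mathrm P_2C_2^{1/2}\mathrm P_2D\phi\,\mathrm P_1C_1^{-1/2}\mathrm P_1+\mathbf n_2\otimes\mathbf n_1 .
$$

These matrices are defined a.e. in $N_1(\sigma)$. Indeed, $\mathbf d_2$ is smooth outside a closed null set [14], and preimages of null sets are null by (3.2). For $\delta>0$ and a continuous density $W$ the total energy is

$$E_\nu[\phi]=F_\nu[\phi]+\int_\Omega\eta_\sigma(\mathbf d_1)\big(\delta\,W(A_{\rm mem})+\delta^3W(A_{\rm bend})\big)\,dx .$$

In orthonormal bases adapted to $\mathbf n_1$ and $\mathbf n_2$ one finds, as in [11, Lemma 2.2],

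$$
\begin{aligned}
\det A_{\rm mem}&=\mathbf n_2\cdot(\operatorname{Cof}D\phi)\,\mathbf n_1,\\
A_{\rm bend}&=(\mathrm P_2C_2^{1/2}\mathrm P_2+\mathbf n_2\otimes\mathbf n_2)\,A_{\rm mem}\,(\mathrm P_1C_1^{-1/2}\mathrm P_1+\mathbf n_1\otimes\mathbf n_1).
\end{aligned}\tag{3.3}
$$

Our growth condition on the shell terms is

$$0\le W(A)\le C(1+|A|^p+|\det A|^q),\qquad \mathcal C\text{ is bounded}.\tag{3.4}$$

For $p\ge4$ the condition on $W$ is met by the density [11, (12)]. By (3.3), condition (3.4) implies

$$F_\nu\le E_\nu\le CF_\nu .\tag{3.5}$$

The first inequality only needs the shell terms to be nonnegative.

## 4. Almost matching deformations

We start from a fixed diffeomorphism that matches a part of the band exactly. We then push most of the band into that part.

**Lemma 4.1.** Let $\Sigma\subset\mathcal M_1$ be a compact subsurface, possibly all of $\mathcal M_1$. Let $\Phi_0$ be an orientation-preserving diffeomorphism of $\mathbb R^3$ that maps $\Sigma$ into $\mathcal M_2$ and respects the coorientations. Let $Z\subset\Omega$ be a smooth closed ball with $\Phi_0(\Sigma)\times[-\sigma,\sigma]$ in its interior. Then there is a compactly supported diffeomorphism $\Phi$ of $\Omega$ with

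$$\Phi(x,t)=(\Phi_0(x),t)\ \text{ on }\Sigma\times[-\sigma,\sigma],\qquad \Phi(N_1(\sigma_1))\subset Z .$$

Such a ball $Z$ always exists, since $\Omega$ is convex.

*Proof.* Uniqueness of tubular neighbourhoods and isotopy extension give an orientation-preserving diffeomorphism $\Phi_1$ of $\mathbb R^3$ with the first property. Let $Z_1\subset\Omega$ be a smooth closed ball containing $N_1(\sigma_1)$. By (T1), $Z$ is the unit ball in suitable global coordinates of $\mathbb R^3$. Composing $\Phi_1$ with a radial compression that fixes $\Phi_0(\Sigma)\times[-\sigma,\sigma]$, we achieve $\Phi_1(Z_1)\subset Z$. Now apply (T1) in $\Omega$ to $\Phi_1|_{Z_1}$ and the inclusion of $Z_1$. ∎

**Lemma 4.2.** Let $0<r\le\frac12$ and $0<\lambda\le1$. Then

$$\inf F_\nu\le C\big(r^{1-p}+\lambda^qr^{1-q}+\lambda^{-2s}+r/\nu\big)\quad\text{for all }\mathcal M_1,\mathcal M_2,\tag{4.1}$$

$$\inf F_\nu\le C\big(r^{2-p}+r^{2-2q}+r^2/\nu\big)\quad\text{if }\mathcal M_1\preceq\mathcal M_2,\tag{4.2}$$

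$$\inf F_\nu\le C\big(r^{2-p}+\lambda^qr^{2-2q}+\lambda^{-2s}+r^2/\nu\big)\quad\text{if }g_1=0.\tag{4.3}$$

*Proof.* *Step 1: Radial maps.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\sigma',\sigma']$ and is supported in $(-\sigma_1,\sigma_1)$. Let $Q$ be the unit disc or an equilateral triangle centred at $0$, and write $Q_\rho=\rho Q$. Let $f$ be the piecewise affine bijection of $[0,1]$ whose graph joins $(0,0)$ to $(1,1)$ through one prescribed corner. Put $f_t=(1-\chi(t))\,\mathrm{id}+\chi(t)f$ and

$$R(\rho\omega,t)=(f_t(\rho)\,\omega,\,t),\qquad \omega\in\partial Q,\quad 0\le\rho\le1 .$$

This is a bi-Lipschitz map of $Q\times[-\sigma_1,\sigma_1]$ onto itself that fixes the boundary and preserves $t$. The derivative $\partial_tR$ is uniformly bounded. The horizontal block of $DR$ has the eigenvalues $\mu_1=f_t'(\rho)$ and $\mu_2=f_t(\rho)/\rho$, with uniformly transversal eigenvectors. Hence

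$$|DR|\le C(1+\mu_1+\mu_2),\quad|\operatorname{Cof}DR|\le C(\mu_1+\mu_2+\mu_1\mu_2),\quad\det DR=\mu_1\mu_2 .$$

We transplant $R$ to the bands by fixed charts and extend it by the identity. Cofactors are multiplicative, so this changes the estimates only by constant factors. We need three such maps.

The map $T_r$ uses the corner $(1-r,\frac12)$ on every triangle of $\mathcal M_1$. Here $\frac12\le\mu_2\le1$ and $\frac12\le\mu_1\le1/r$, and $\mu_1\le1$ unless $\rho>1-r$. Thus

$$\int_\Omega|DT_r|^p\le Cr^{1-p},\quad\int_\Omega|\operatorname{Cof}DT_r|^q\le Cr^{1-q},\quad\det DT_r\ge c,\quad|D(T_r^{-1})|\le C.\tag{4.4}$$

The half-size triangles are pairwise disjoint, so they lie in a single closed disc $D_1\subset\mathcal M_1$. Except on a set of measure at most $Cr$, the map $T_r$ sends $N_1(\sigma)$ into $D_1\times[-\sigma,\sigma]$.

The map $U_r$ uses the corner $(r,\frac12)$ on one coordinate disc $Q\subset\mathcal M_1$. Here $\mu_1,\mu_2\ge\frac12$. For $\rho<r$ both are at most $1/r$. For $\rho>r$ we have $\mu_1\le1$ and $\mu_2\le1/\rho$. Thus

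$$\int_\Omega|DU_r|^p\le Cr^{2-p},\quad\int_\Omega|\operatorname{Cof}DU_r|^q\le Cr^{2-2q},\quad\det DU_r\ge c.\tag{4.5}$$

Except on a set of measure at most $Cr^2$, the map $U_r$ sends $N_1(\sigma)$ into $\Sigma\times[-\sigma,\sigma]$, where $\Sigma=\mathcal M_1\setminus\operatorname{int}Q_{1/2}$.

The map $\Psi_\lambda$ uses the corner $(\frac12,\frac\lambda2)$ on one coordinate disc $Q'\subset\mathcal M_2$. Here $\lambda\le\mu_1,\mu_2\le2$, and $\Psi_\lambda(y,t)=(\lambda y,t)$ on $Y=Q'_{1/2}\times[-\sigma',\sigma']$. Thus

$$|D\Psi_\lambda|\le C\ \text{ and }\ \det D\Psi_\lambda\ge c\lambda^2\ \text{ in }\Omega,\qquad|\operatorname{Cof}D\Psi_\lambda|\le C\lambda\ \text{ in }Y.\tag{4.6}$$

*Step 2: Composition.* If $\mathcal M_1\preceq\mathcal M_2$, apply Lemma 4.1 to $\Sigma$ and put $\phi=\Phi\circ U_r$. The function $\mathbf d_2\circ\phi-\mathbf d_1$ is uniformly bounded, and it vanishes in $N_1(\sigma)$ outside a set of measure at most $Cr^2$. Together with (4.5) this proves (4.2).

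If $g_1=0$, then $\Sigma$ is a disc. We can therefore take $\Phi_0(\Sigma)=Q'_{1/4}$ and $Z\subset Y$. Put $\phi=\Psi_\lambda\circ\Phi\circ U_r$. The mismatch is estimated as before, since $\Psi_\lambda$ preserves $\mathbf d_2$. By (4.6), $|D\phi|\le C|DU_r|$ and $\det D\phi\ge c\lambda^2$. Moreover, $|\operatorname{Cof}D\phi|\le C\lambda|\operatorname{Cof}DU_r|$ in $N_1(\sigma_1)$, and $|\operatorname{Cof}D\phi|\le C$ elsewhere. This proves (4.3).

For (4.1), repeat the last construction with $D_1$ and $T_r$ in place of $\Sigma$ and $U_r$. ∎

## 5. Scaling of the optimal matching energy

Fix $0<\nu\le1$ and an admissible $\phi$. We abbreviate

$$E=F_\nu[\phi],\quad u=\mathbf d_2\circ\phi-\mathbf d_1,\quad q_*=\max\Big\{q,\frac p2\Big\},\quad\alpha=E\nu^{1-1/q_*},\quad\kappa=\Big(1-\frac1q\Big)\frac{2s}{2s+1}.$$

The volume density is bounded away from zero, so $E\ge c$. The function $u$ is continuous and uniformly bounded. Since $|\nabla u|\le1+|D\phi|$ and $|\operatorname{Cof}A|\le C|A|^2$, we have for each fixed $\sigma_0<\sigma$

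$$\int_\Omega|\nabla u|^p+|\operatorname{Cof}D\phi|^{q_*}+(\det D\phi)^{-s}\,dx\le CE,\qquad\int_{N_1(\sigma_0)}u^2\,dx\le C\nu E.\tag{5.1}$$

For fixed $\varepsilon>0$ and $B=\{|u|>\varepsilon\}\cap N_1(\sigma_0)$, Hölder's inequality then yields

$$|B|\le C\nu E,\qquad\int_B|\nabla u|\,dx\le CE\nu^{1-1/p},\qquad\int_B|\operatorname{Cof}D\phi|\,dx\le C\alpha.\tag{5.2}$$

Our first lemma finds graphs in the reference band that are matched well.

**Lemma 5.1.** Let $K\subset N_1(5\ell)$ be a graph. If $E\nu^{1-1/p}$ is small enough, depending on $K$, there is $z\in\mathbb R^3$ with $|z|<\ell/4$ such that $\psi=\phi(\cdot+z)$ satisfies $|\mathbf d_2\circ\psi-\mathbf d_1|<\ell/2$ on $K$.

*Proof.* Put $v=(|u|-\ell/8)_+$. The embedding $W^{1,1}\subset L^\infty$ on each arc of $K$ and Fubini's theorem give

$$\int_{|z|<\ell/4}\max_{K+z}v\,dz\le C\int_{N_1(6\ell)}v+|\nabla v|\,dx .$$

This holds for smooth functions and passes to $v$ by mollification. By (5.2) the right-hand side is at most $CE\nu^{1-1/p}$. Hence for some $z$ we have $v<\ell/8$, and so $|u|<\ell/4$, on $K+z$. The claim follows because $\mathbf d_1$ is 1-Lipschitz. ∎

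We now turn to the target band. For an open interval $J\subset(-\sigma,\sigma)$ and an open set $V$ put

$$S_J=\{\mathbf d_2\in J\},\qquad a_V(t)=\mathcal H^2(\{y\in\mathcal M_2:(y,t)\in V\}).$$

We call $V$ *thin in $J$* if, with a constant independent of $\nu$ and $\phi$,

$$\mathcal H^2(\partial V\cap S_J)+|Da_V|(J)+\int_Ja_V^{1/2}\,dt\le C\alpha.\tag{5.3}$$

Here $|Da_V|$ denotes the total variation. Thinness implies $|V\cap S_J|\le C\alpha$. It also implies, for every fixed connected graph $K\subset S_J$ and $\varepsilon<\operatorname{dist}(K,\partial S_J)$, that

$$\big|\{z:\ |z|<\varepsilon,\ (K+z)\cap\overline V\ne\emptyset\}\big|\le C\alpha.\tag{5.4}$$

To see this, cover $\partial V\cap S_J$ by balls of radii $r_j\le1$ with $\sum r_j^2\le C\alpha$. The translations for which $K+z$ meets the $j$-th ball have measure at most $Cr_j^2$. For the other $z$ in (5.4), connectedness gives $K+z\subset V$. These have measure at most $|V\cap S_J|$.

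**Lemma 5.2.** Assume $\mathcal M_2\not\preceq\mathcal M_1$. Fix $t$ and $\varepsilon>0$ with $|t|+2\varepsilon<\sigma$, and put $J^-=(-\sigma,t-2\varepsilon)$ and $J^+=(t+2\varepsilon,\sigma)$. If $\alpha$ is small enough, there is $b\in(t-\varepsilon,t+\varepsilon)$ such that

$$V^-=\phi(\{\mathbf d_1<b\})\ \text{ is thin in }J^-\qquad\text{or}\qquad V^+=\phi(\{\mathbf d_1>b\})\ \text{ is thin in }J^+ .$$

*Proof.* The common boundary of $V^-$ and $V^+$ is $\phi(\mathcal M_1^b)$. A point of $\mathcal M_1^b$ can be mapped into $S_{J^-}\cup S_{J^+}$ only if $|u|>\varepsilon$ there. By (3.2), (5.2) and the coarea formula we can therefore choose $b$ with

$$\mathcal H^2\big(\phi(\mathcal M_1^b)\cap(S_{J^-}\cup S_{J^+})\big)\le C\alpha .$$

Let $J$ be either interval, and write $a=a_{V^-}$ and $m=\mathcal H^2(\mathcal M_2)$. Then $a_{V^+}=m-a$ a.e. in $J$. The perimeter of a set is controlled by the $\mathcal H^2$ measure of its boundary [1, Chapter 3]. So the indicator function of $V^-$ has variation at most $C\alpha$ in $\mathcal M_2\times J$.

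Its vertical variation bounds $|Da|(J)$. Its horizontal variation bounds $\int_J\min\{a,m-a\}^{1/2}$ up to a constant. This follows from the Sobolev–Poincaré inequality $\|f-\bar f\|_{L^2}\le C\|\nabla f\|_{L^1}$ on $\mathcal M_2$, applied on each level to smooth approximations of the indicator. Thus

$$|Da|(J)+\int_J\min\{a,m-a\}^{1/2}\,dt\le C\alpha .$$

For small $\alpha$ this forces $a\le m/2$ a.e. in $J$, or $m-a\le m/2$ a.e. in $J$. Hence one of the sets $V^\pm$ is thin in $J$.

If the claim fails, then $V^+$ is thin in $J^-$ and $V^-$ is thin in $J^+$. Fix $t_\pm\in J^\pm$. By (5.4) there is $z$ with $\Gamma_2^{t_-}+z\subset V^-$ and $\Gamma_2^{t_+}+z\subset V^+$. Lemma 2.2, applied to $\phi^{-1}(\cdot+z)$, gives $\mathcal M_2\preceq\mathcal M_1^b$. This contradicts the assumption. ∎

We can now prove the main result.

**Theorem 5.3** (Scaling law). Let $\mathcal M_1,\mathcal M_2$ be smooth closed connected surfaces in a bounded convex domain $\Omega\subset\mathbb R^3$, and fix $\sigma$ as in Section 1. Assume (3.1) and $q\le p$, and define $\gamma$ by (1.1). Then

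$$\inf F_\nu\simeq\nu^{-\gamma}\qquad\text{for }0<\nu\le1 .$$

Consequently $\inf E_\nu\ge c\,\nu^{-\gamma}$ whenever the shell terms are nonnegative, and $\inf E_\nu\simeq\nu^{-\gamma}$ under (3.4).

*Proof.* By (3.5) it is enough to treat $F_\nu$.

*Step 1: Upper bounds.* In the first case of (1.1), Lemmas 2.1 and 4.1 give a diffeomorphism with $E_{\rm match}=0$. Since $E\ge c$, this case is settled.

In the fourth case use (4.1) with $\lambda=1$ and $r=\frac12\nu^{1/p}$. In the third case $\gamma=1-1/q_*$, and we use (4.2) with $r^2=\frac14\nu^{1/q_*}$.

In the second case use (4.3) with $r^2=\frac14\nu^{1-\gamma}$ and $\lambda=\nu^{\gamma/(2s)}$. The last two terms in (4.3) are then of order $\nu^{-\gamma}$. The first is at most $C\nu^{-\gamma}$ because $\gamma\ge1-2/p$. The second is of order $\nu^{\gamma q/(2s)-(1-\gamma)(q-1)}$, which is at most $\nu^{-\gamma}$ because $\gamma\ge\kappa$.

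*Step 2: If $\mathcal M_1\not\preceq\mathcal M_2$, then $E\ge c\,\nu^{-(1-1/p)}$.* Otherwise Lemma 5.1 applies to $K=\Gamma_1^{-\ell}\cup\Gamma_1^{\ell}$. The resulting homeomorphism maps $\Gamma_1^{-\ell}$ to the inside and $\Gamma_1^\ell$ to the outside of $\mathcal M_2$. This contradicts Lemma 2.2, and the fourth case is settled.

In the two remaining cases $g_1<g_2$, so that $\mathcal M_2\not\preceq\mathcal M_1$.

*Step 3: If $\mathcal M_2\not\preceq\mathcal M_1$ and $g_1\ge1$, then $E\ge c\,\nu^{-(1-1/q_*)}$.* Suppose that $\alpha$ is small. Since $q_*\le p$, so is $E\nu^{1-1/p}$. Apply Lemma 5.2 with $t=0$ and $\varepsilon=\ell/2$. We treat the case in which $V^-$ is thin in $(-\sigma,-\ell)$. The other follows by reversing the signs of all levels below.

Let $\psi$ be given by Lemma 5.1 for $K=\Gamma_1^{-5\ell}\cup\Gamma_1^{-3\ell}\cup\Gamma_1^{3\ell}$. By (5.4) there is $w$ with $|w|<\ell/4$ such that $\Gamma_2^{-4\ell}+w$ and $\Gamma_2^{-2\ell}+w$ avoid $\overline{V^-}$.

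Let $\xi$ be a 1-cycle in $\Gamma_1$, let $\beta$ be a 1-cycle in $\Gamma_2$, and put $\zeta=\beta^{-2\ell}-\beta^{-4\ell}$. The chain $\psi(\xi\times[-5\ell,-3\ell])$ lies in $V^-$, so it misses $\zeta+w$. Its two boundary cycles lie in the slabs $\{|\mathbf d_2+5\ell|<\ell/2\}$ and $\{|\mathbf d_2+3\ell|<\ell/2\}$. The cycles $\zeta+\tau w$ with $0\le\tau\le1$ avoid both slabs. Hence the linking numbers satisfy

$$\operatorname{lk}\big(\psi(\xi^{-3\ell}),\zeta\big)=\operatorname{lk}\big(\psi(\xi^{-5\ell}),\zeta\big).$$

We compute both sides by intersecting with the chain $\beta\times[-4\ell,-2\ell]$, whose boundary is $\pm\zeta$. The right-hand side is zero. The left-hand side is, up to sign, the intersection number of $\beta$ with the class of $\psi(\xi^{-3\ell})$ in

$$H_1(\{|\mathbf d_2+3\ell|<\ell/2\})\cong H_1(\mathcal M_2).$$

The intersection form is nondegenerate and $\beta$ is arbitrary. Thus $\psi(\xi^{-3\ell})$ bounds in this slab.

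For every 1-cycle $\xi'$ in $\Gamma_1$, the cycle $\psi(\xi'^{\,3\ell})$ lies outside the slab. Since $\psi$ preserves linking numbers, we obtain $\operatorname{lk}(\xi^{-3\ell},\xi'^{\,3\ell})=0$ for all $\xi,\xi'$. However,

$$\operatorname{lk}(\xi^{-3\ell},\xi'^{\,3\ell})-\operatorname{lk}(\xi'^{\,-3\ell},\xi^{3\ell})=\pm\,\xi\cdot\xi' ,$$

and the intersection form of $\mathcal M_1$ is nonzero because $g_1\ge1$. This contradiction settles the third case.

*Step 4: If $\mathcal M_2\not\preceq\mathcal M_1$, then $E\ge c\,\nu^{-\min\{\kappa,\,s/(s+1)\}}$.* Since $\kappa<1-1/q_*$, we may assume that $\alpha$ is small. As in Step 3, we may then assume that $V^-$ is thin in $(-\sigma,-\ell)$. Write $a=a_{V^-}$.

Let $0<h\le\ell$. Choose $k=\lfloor6\ell/h\rfloor\ge3\ell/h$ disjoint open intervals $I_j\subset(-8\ell,-2\ell)$ of length $h$, and denote their middle thirds by $I_j'$. Put

$$L_j=\{\mathbf d_1\in I_j'\},\qquad G_j=L_j\cap\{|u|<h/3\}.$$

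Then $|L_j|\ge c_0h$ and $\phi(G_j)\subset V^-\cap S_{I_j}$. By (5.1),

$$\sum_j|L_j\setminus G_j|\le\frac{C\nu E}{h^2},\qquad\sum_j\int_{L_j}(\det D\phi)^{-s}\,dx\le CE .$$

Suppose that

$$\nu E\le c_1h^2\tag{5.5}$$

for a small constant $c_1$. Then $|G_j|<c_0h/2$ for at most $k/4$ indices. Likewise, for a large constant $C_1$, we have $\int_{L_j}(\det D\phi)^{-s}>C_1Eh$ for at most $k/4$ indices. For the remaining indices, (3.2) and Jensen's inequality give

$$\int_{I_j}a\,dt\ge c\int_{G_j}\det D\phi\,dx\ge c\,|G_j|^{1+1/s}\Big(\int_{G_j}(\det D\phi)^{-s}dx\Big)^{-1/s}\ge c_2\,hE^{-1/s}.$$

None of these constants depends on $h$. Since $E\ge c$, we can decrease $c_2$ so that the choice $h^2=c_2E^{-1/s}$ satisfies $h\le\ell$.

If (5.5) fails for this $h$, then $\nu E^{1+1/s}\ge c$, that is, $E\ge c\,\nu^{-s/(s+1)}$.

If (5.5) holds, the mean of $a$ is at least $h^2$ on at least $k/2$ of the intervals. On each of them either $a\ge h^2/2$ a.e., or $|Da|(I_j)\ge h^2/2$. In both cases

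$$|Da|(I_j)+\int_{I_j}a^{1/2}\,dt\ge\frac{h^2}2 .$$

Summing and using (5.3), we find $ch\le\alpha\le E\nu^{1-1/q}$. Thus $E^{1+1/(2s)}\ge c\,\nu^{-(1-1/q)}$, which is $E\ge c\,\nu^{-\kappa}$.

*Step 5: If $0=g_1<g_2$, then $E\ge c\,\nu^{-(1-2/p)}$.* We may assume that $\nu E$ is small. By (5.1) there is then a point $x_0$ inside $\mathcal M_1$ with $\mathbf d_2(\phi(x_0))<0$.

Let $b\in(2\ell,3\ell)$, and suppose that $|u|<\ell$ on $\mathcal M_1^b$. Then $\phi$ maps this sphere into $\{0<\mathbf d_2<\sigma\}$. It is null-homotopic there, because $\pi_2(\mathcal M_2)=0$. Its winding number around $\phi(x_0)$ is therefore zero. This is impossible, since $\phi$ is a homeomorphism and $x_0$ lies inside $\mathcal M_1^b$. Hence $\max_{\mathcal M_1^b}|u|\ge\ell$ for every such $b$.

By (5.1) we can choose $b$ with $u\in W^{1,p}(\mathcal M_1^b)$ and

$$\int_{\mathcal M_1^b}|\nabla u|^p\,d\mathcal H^2\le CE,\qquad\int_{\mathcal M_1^b}u^2\,d\mathcal H^2\le C\nu E .$$

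Morrey's inequality on $\mathcal M_1^b$ gives $|u|\ge\ell/2$ on a disc of radius $cE^{-1/(p-2)}$. Thus $E^{-2/(p-2)}\le C\nu E$, which is the claim.

*Step 6: Conclusion of the second case.* Direct computation shows that

$$\kappa\le\frac s{s+1}\iff q\le2s+2\iff\kappa\ge1-\frac2q .\tag{5.6}$$

If $q\le2s+2$, Steps 4 and 5 give the exponent $\max\{\kappa,1-2/p\}$. If $q>2s+2$, then $\kappa<1-2/q\le1-2/p$, and Step 5 is enough. ∎

For diffeomorphic surfaces, which are those considered in [12], the restriction $q\le p$ can be weakened.

**Corollary 5.4** (Diffeomorphic surfaces). Assume (3.1), (3.4), $q\le\max\{p,2s+2\}$ and $g_1=g_2$. If the surfaces are equivalent, then $\inf E_\nu\simeq1$. Otherwise

$$\inf E_\nu\simeq\nu^{-\max\{1-1/p,\ \kappa\}}\qquad\text{for }0<\nu\le1 .$$

*Proof.* The first claim follows from Lemma 4.1. If the surfaces are not equivalent, Lemma 2.1 excludes both $\mathcal M_1\preceq\mathcal M_2$ and $\mathcal M_2\preceq\mathcal M_1$. For $q\le p$ we have $\kappa<1-1/p$, and Theorem 5.3 applies.

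Let $q\le2s+2$. Steps 2 and 4 above did not use $q\le p$, and with (5.6) they give the lower bound. For the upper bound, denote the claimed exponent by $\gamma$ and use (4.1) with $r=\frac12\nu^{1-\gamma}$ and $\lambda=\nu^{\gamma/(2s)}$. ∎

Next we show that the compression used for spheres cannot be avoided when $p<2q$.

**Proposition 5.5** (Collapse of the band). Assume (3.1), $q\le p<2q$ and $0=g_1<g_2$. Let $\phi_\nu$ be admissible with $F_\nu[\phi_\nu]\le C\inf F_\nu$. Then, as $\nu\to0$,

$$\mathbf d_2\circ\phi_\nu\to\mathbf d_1\quad\text{and}\quad\det D\phi_\nu\to0\qquad\text{in measure on }N_1(\sigma).$$

Under (3.4) the same holds if $E_\nu[\phi_\nu]\le C\inf E_\nu$.

*Proof.* Here $q_*=q$ and $\gamma<1-1/q$. By Theorem 5.3, both $\alpha$ and $\nu E$ tend to zero. The first convergence follows from (5.1).

Fix an integer $k\ge4$, put $\varepsilon=\sigma/k$, and let $G=\{|\mathbf d_1|<\sigma-\varepsilon,\ |u|<\varepsilon\}$. For small $\nu$, Lemma 5.2 applies at each level $t_j=j\varepsilon$ with $|j|\le k-3$. If its first alternative holds at $t_j$, then $\phi_\nu$ maps $G\cap\{\mathbf d_1<t_j-3\varepsilon\}$ into $V^-\cap S_{J^-}$, which has measure at most $C_\varepsilon\alpha$. If the second holds, the image of $G\cap\{\mathbf d_1>t_j+3\varepsilon\}$ obeys the same bound.

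Either the second alternative holds at the lowest level, or the first holds at the highest, or the first holds at some $t_j$ and the second at $t_{j+1}$. In each case (3.2) gives an interval $I$ of length at most $7\varepsilon$ with

$$\int_{G\setminus\{\mathbf d_1\in I\}}\det D\phi_\nu\,dx\le C_\varepsilon\alpha\to0 .$$

The rest of $N_1(\sigma)$ has measure at most $C\varepsilon+o(1)$, with $C$ independent of $\varepsilon$. Letting $k\to\infty$ proves the second convergence. The last statement follows from (3.5). ∎

**Remark 5.6.** Theorem 5.3 also determines the accuracy of the match. Suppose that $\gamma>0$ and $F_\nu[\phi_\nu]\le C\nu^{-\gamma}$. Applying the lower bound to $F_{\tau\nu}[\phi_\nu]$ with a small fixed $\tau$ gives $E_{\rm match}[\phi_\nu]\ge c\,\nu^{-\gamma}$. Hence

$$\int_\Omega\eta_\sigma(\mathbf d_1)\,|\mathbf d_2\circ\phi_\nu-\mathbf d_1|^2\,dx\simeq\nu^{1-\gamma}.$$

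### 5.1. Symmetric energies and the exponential density

The symmetric model of [11] charges $\phi$ and $\phi^{-1}$ alike. Keep the band width fixed and give the penalty the weight $1/\nu$. For a coercive density of growth $p$, the volume and matching terms of that model are then comparable, up to an additive constant, to

$$F^{\rm sym}_\nu[\phi]=\int_\Omega1+|D\phi|^p+|D(\phi^{-1})|^p+\frac{\eta_\sigma(\mathbf d_1)}\nu|\mathbf d_2\circ\phi-\mathbf d_1|^2+\frac{\eta_\sigma(\mathbf d_2)}\nu|\mathbf d_1\circ\phi^{-1}-\mathbf d_2|^2\,dx .$$

We take its infimum over the homeomorphisms of $\Omega$ with $\phi,\phi^{-1}\in\mathrm{id}+W_0^{1,p}$. The three divergent regimes now merge.

**Proposition 5.7.** Let $p>3$ and $0<\nu\le1$. Then $\inf F_\nu^{\rm sym}\simeq1$ if the surfaces are equivalent, and $\inf F_\nu^{\rm sym}\simeq\nu^{-(1-1/p)}$ otherwise.

*Proof.* The first claim follows from Lemma 4.1. If the surfaces are not equivalent, then $\mathcal M_1\not\preceq\mathcal M_2$ or $\mathcal M_2\not\preceq\mathcal M_1$ by Lemma 2.1. Step 2 of the proof of Theorem 5.3 uses only the homeomorphism property and the bounds on the gradient and the mismatch. It applies to $\phi$ or to $\phi^{-1}$ and gives the lower bound.

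Define $\widetilde T_r$ and $D_2$ on $\mathcal M_2$ in the same way as $T_r$ and $D_1$ on $\mathcal M_1$. Take $\Phi$ from Lemma 4.1 with $\Phi_0(D_1)=D_2$, and put $\phi=\widetilde T_r^{-1}\circ\Phi\circ T_r$. By (4.4), $|D\phi|\le C|DT_r|$ and $|D(\phi^{-1})|\le C|D\widetilde T_r|$. Each mismatch vanishes in its band outside a set of measure at most $Cr$. Thus $F^{\rm sym}_\nu[\phi]\le C(r^{1-p}+r/\nu)$, and we choose $r=\frac12\nu^{1/p}$. ∎

**Example 5.8** (Sharpness for the exponential density). The shell terms used in [12, Section 6] are given by

$$W(A)=\tfrac12|A|^2+\tfrac14(\det A)^2+\tfrac32e^{1-\det A}-\tfrac{13}4$$

and by a truncated absolute value $\mathcal C$. Neither satisfies (3.4).

In adapted bases, $A_{\rm mem}$ and $A_{\rm bend}$ consist of a $2\times2$ block and a diagonal entry $1$. They therefore satisfy $|A|^2\ge1+2|\det A|$. With $e^{1-d}\ge2-d$ this gives $W(A)\ge\frac14(\det A-1)^2\ge0$, so all our lower bounds hold. We now exhibit pairs for which they are attained up to a constant.

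Let $\mathcal M_1$ be a surface of revolution about the $x_3$-axis, symmetric under $x_3\mapsto-x_3$. Let it bound either a convex body or a solid torus with convex meridian section, and let its top contain an open piece of the plane $\{x_3=1\}$. Then $\mathbf d_1$ is even and convex in $x_3$, so

$$x_3\,\partial_3\mathbf d_1\ge0\quad\text{in }N_1(\sigma_1).\tag{5.7}$$

Write $x=(x',x_3)$, take $\sigma_1<1$, and choose $R_0$ with $N_1(1)\subset\{|x'|<R_0/2\}$. Let $\mathcal M_2$ be any surface with $\mathbf d_2=|x_3|-1$ on the cylinder $Z_0=\{|x'|\le R_0,\ |x_3|\le3\}$, and let $\Omega\supset Z_0$. Every equivalence class contains such a surface: join the solid bounded by a distant representative to a large rounded plate of thickness $2$ by a thin rod.

We make two changes in the proofs of (4.1) and (4.3).

- We take $\Phi(x,t)=(\vartheta_{\chi(t)}(x),t)$ in $N_1(\sigma_1)$, and the identity elsewhere. Here $(\vartheta_\tau)_{0\le\tau\le1}$ is an isotopy of $\mathcal M_1$ that starts at the identity and moves the disc $D_1$, respectively $\Sigma$, into the flat top. In the band over the flat top, $\mathbf d_1=\mathbf d_2$.
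- We define $\Psi_\lambda$ on $Z_0$ in Cartesian coordinates, with a cutoff equal to $1$ for $|x_3|\le2$. It preserves $\mathbf d_2$ and equals $(\lambda x',x_3)$ on $N_1(\sigma_1)$.

The estimates for $F_\nu$ are unchanged. The maps $\Phi\circ T_r$ and $\Phi\circ U_r$ send each offset of $\mathcal M_1$ onto itself and preserve its orientation. Their cofactor matrices therefore send $\mathbf n_1$ to a positive multiple of $\mathbf n_1$ at the image point. Moreover, $\operatorname{Cof}D\Psi_\lambda=\operatorname{diag}(\lambda,\lambda,\lambda^2)$ on the band, and $\mathbf n_2=\operatorname{sign}(x_3)e_3$ and $D^2\mathbf d_2=0$ a.e. in $Z_0$.

By (3.3) and (5.7), $A_{\rm mem}$ and $A_{\rm bend}$ have nonnegative determinants. Hence the exponential term is bounded, and so is $C_2\circ\phi$. It follows that $E_\nu\le CF_\nu$ on these deformations.

For these pairs and the exponents $p=q=4$, $s=9$ of [12], we conclude that

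$$\inf E_\nu\simeq\begin{cases}\nu^{-3/4}&\text{if }\mathcal M_1\text{ is the torus and }\mathcal M_2\text{ is a knotted torus or a sphere},\\ \nu^{-27/38}&\text{if }\mathcal M_1\text{ is the sphere and }g_2\ge1 .\end{cases}$$

In the second case $\inf E_\nu\simeq\inf F_\nu$, so the collapse of Proposition 5.5 occurs for this functional as well.
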